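# Chromatic characterization of the number of differentiable convex constraints under Guignard's constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which closed convex sets $S$ are defined by finitely many Gâteaux differentiable convex inequalities satisfying Guignard's condition at every feasible point, and how many inequalities are needed. We work in a Banach space having an equivalent norm with strictly convex dual norm, for instance a separable or reflexive space. The least number is a topological chromatic number of the exposed faces of $S$, increased by $k+1$ when $S$ has codimension $k\ge1$. For compact convex sets with nonempty interior in $\mathbb R^n$ we obtain the following results:

1. For a polytope, the least number is the chromatic number of the intersection graph of its facets.
2. For $n=3$, every such system with linearly independent active gradients is equivalent to one with at most four inequalities. This statement is equivalent to the four colour theorem.
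3. If $n\le3$, or if $S$ is strictly convex, a finite system exists exactly when a local count of normals is bounded.

Counterexamples show that, for general convex bodies, the last two results fail in every dimension $n\ge4$.

**Keywords.** Guignard's condition, Normal cone, Smooth convex body, Chromatic number.

**MSC.** 90C25, 49J52, 52A20, 05C15

## 1 Introduction

Let $X$ be a real Banach space and let $S\ne\emptyset$ be the solution set of the system
$$g_i(x)\le0,\qquad i=1,\dots,p. \tag{1}$$
The functions $g_i:X\to\mathbb R$ are *differentiable convex*, by which we always mean continuous, convex and Gâteaux differentiable on $X$. In finite dimension they are then of class $C^1$. Every minimizer over $S$ of a continuous convex function has a Karush-Kuhn-Tucker multiplier if *Guignard's condition* holds:
$$N(S,x)=\operatorname{cone}\{\nabla g_i(x):g_i(x)=0\}\qquad\forall x\in S. \tag{2}$$

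Barbara and Jourani [4, Theorem 4.1] prove that (2) is equivalent to local and to bounded error bounds for (1); see also Li [11] and Hu [8]. They obtain an error bound for nondifferentiable constraints when $S$ is polyhedral, and give counterexamples built on an infinite polygon and on the cone over it. Their polyhedral hypothesis concerns the set, while their differentiability hypothesis concerns its description. This raises the question

*Which sets $S$ belong to the differentiable case, and with how many constraints?*

**Definition 1.1 (Guignard representation)** *A Guignard representation of $S$ is a differentiable convex system (1) with solution set $S$ which satisfies (2). We denote by $\nu(S)\in\{0,1,\dots,+\infty\}$ the least number of inequalities in such a representation.*

**Example 1.1** Every closed convex set in Euclidean space is defined by the single inequality $d(x,S)^2\le0$, but then (2) fails on the whole boundary. A square has the Guignard representation $x_1^2\le1$, $x_2^2\le1$. We shall see that two inequalities also suffice for a hexagon, whereas a pentagon needs three.

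The difference comes from convexity. One constraint can be active along many sides of a polygon, but never along two sides which meet. A representation therefore colours the sides. We show that the corresponding colouring problem is the only obstruction for sets with nonempty interior, and then study it. More precisely:

1. We compute $\nu(S)$ for every nonempty closed convex set, under a renorming hypothesis on $X$ (Theorem 3.1).
2. We reduce bounded systems in $\mathbb R^3$ with linearly independent active gradients to four inequalities (Theorem 4.2).
3. For convex bodies we define a local count $\omega(S)\le\nu(S)$. We prove that $\nu(S)$ is bounded in terms of $n$ and $\omega(S)$ if $n\le3$ or if $S$ is strictly convex (Theorem 5.1). No regularity of the boundary is assumed.

The number of inequalities has been studied for polynomial descriptions by Grötschel and Henk [7], and Averkov and Bröcker [2] proved that $n$ polynomials suffice for an $n$-dimensional polytope. These works require neither convexity of the functions nor a constraint qualification. The closest earlier result that we know is due to Azagra and Mudarra [3, Theorem 1.13], who characterize the compact sets of points and normals in $\mathbb R^n$ which can be interpolated by one $C^1$ convex body. Our notion of independence is their condition $(\mathcal{KW}^1)$. Our Lemma 3.1 is a version of their theorem which keeps $S$ inside the body and allows unbounded sets in Banach spaces.

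Section 2 collects tools from convex analysis and graph colouring. Section 3 proves the formula for $\nu(S)$, and Section 4 applies it to polytopes and to systems in three variables. The local characterization is established in Section 5. Section 6 contains the counterexamples.

## 2 Preliminaries

We write $\operatorname{cl}$, $\operatorname{bd}$, $\operatorname{co}$ and $\operatorname{cone}$ for the closure, boundary, convex hull and generated convex cone, with $\operatorname{cone}\emptyset=\{0\}$. The normal cone of convex analysis is $N(S,x)$. Recall that Slater's condition implies (2). We use the Bishop-Phelps theorem [12]: the support points of a closed convex subset of a Banach space are dense in its boundary.

Our hypothesis on the space is

**(H)** *$X$ has an equivalent norm whose dual norm is strictly convex.*

It holds in separable spaces and in reflexive spaces [6]. We equip $X$ with such a norm.

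**Lemma 2.1** *Under (H), $d(\cdot,C)^2$ is differentiable convex for every nonempty closed convex set $C$.*

**Proof.** Its derivative on $C$ is zero. Outside $C$, the subdifferential of $d(\cdot,C)$ is a nonempty convex subset of the dual unit sphere, hence a singleton. □

A *graph* on a compact set $K\subset\mathbb R^d$ is a symmetric set of pairs of distinct points of $K$. It is *compact* if it is compact in $K\times K$. A set is *independent* if it contains no two adjacent points. A *$p$-colouring* is a cover of $K$ by $p$ **closed** independent sets, called classes. A point may thus carry several colours. For finite $K$, the least $p$ is the usual chromatic number.

We often use grids of congruent closed cubes in $\mathbb R^d$. Such a grid splits into $2^d$ families of pairwise disjoint cubes.

**Lemma 2.2** *Consider a compact graph on $K\subset\mathbb R^d$.*

1. *If a closed set $K'\subset K$ has a $p$-colouring and every compact subset of $K\setminus K'$ has a $q$-colouring, then $K$ has a $(p+q)$-colouring.*
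2. *If every point has at most $\Delta$ neighbours, then $K$ has a $(4^d\Delta+1)$-colouring.*

**Proof.** 1. By compactness, each class of $K'$ has a closed independent neighbourhood in $K$. The complement of the union of their interiors is a compact subset of $K\setminus K'$.

2. We adapt the greedy colouring used for Borel graphs in [10]. Let $K_1,\dots,K_N$ be the traces on $K$ of the cubes of a grid, fine enough for each $K_j$ to be independent. We colour them in turn, adding at most $2^d$ colours to each point of $K_j$ at step $j$. No point then carries more than $4^d$ colours.

At step $j$, every $x\in K_j$ has a colour carried by none of its neighbours. Since the graph and the current classes are compact, this colour is also available near $x$. Hence, for a finer grid, the trace of each cube on $K_j$ has a colour available at all its points. Give it this colour. The classes remain closed, and they remain independent because $K_j$ is independent. □

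**Lemma 2.3** *Consider a finite planar bipartite graph with parts $U$ and $Y$, in which each node of $Y$ has at most $W$ neighbours. Join two nodes of $U$ if they have a common neighbour. The resulting graph has an orientation with out-degrees at most $3W^2$.*

**Proof.** Number the pairs of neighbours of each $y\in Y$. The pairs having a given number form a planar graph on $U$, since each $y$ is used at most once. Each of these at most $\binom W2$ graphs is oriented with out-degrees at most $5$ by successively deleting a node of degree at most $5$. □

A finite graph with out-degrees at most $c$ has a $(2c+1)$-colouring, because every subgraph has a node of degree at most $2c$.

## 3 Chromatic characterization of Guignard representations: $X$ is a Banach space

Let $S$ be nonempty, closed and convex. Let $L$ be the closed linear span of $S-S$, let $k$ be its codimension, and let $\operatorname{ri}S$ be the interior of $S$ in its closed affine hull. When $\operatorname{ri}S\neq\emptyset$, we place the origin in $\operatorname{ri}S$ and set
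$$S^\circ=\{a\in L^*:\langle a,y\rangle\le1\ \ \forall y\in S\},\qquad \hat x=\{a\in S^\circ:\langle a,x\rangle=1\}\quad(x\in S).$$
The set $S^\circ$ is bounded and weak-star compact.

Call $A\subset S^\circ$ *independent* if every $\hat x$ contains at most one point of $A$. This means that the faces $\{x\in S:\langle a,x\rangle=1\}$, $a\in A$, are pairwise disjoint. Denote their union by $K(A)$.

**Definition 3.1** *The number $\chi(S)$ is the least $p\ge0$ for which there are weak-star closed independent sets $A_1,\dots,A_p$ with $K(A_1)\cup\dots\cup K(A_p)=S\setminus\operatorname{ri}S$. It is $+\infty$ if there is no such $p$.*

The next theorem holds for every choice of the origin in $\operatorname{ri}S$.

**Theorem 3.1** *Suppose that (H) holds. Then the following assertions are equivalent:*

- *i) $S$ has a Guignard representation.*
- *ii) $k<+\infty$, $\operatorname{ri}S\ne\emptyset$ and $\chi(S)<+\infty$.*

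*In this case*
$$\nu(S)=\begin{cases}\chi(S)&\text{if }k=0,\\ \chi(S)+k+1&\text{if }k\ge1.\end{cases} \tag{3}$$

**Proof.** The first two steps give i) ⟹ ii) and the lower bound in (3). The third gives the converse and the upper bound.

**Step 1:** Let (1) be a Guignard representation. As is classical [15], we single out the set $J$ of indices for which $g_i$ vanishes identically on $S$. By averaging, there is $\bar x\in S$ with $g_i(\bar x)<0$ for all $i\notin J$.

For $i\in J$ and $x,y\in S$ we have $\langle\nabla g_i(x),y-x\rangle=0$, so $\nabla g_i(x)\in L^\perp$. For $x\in S$ near $\bar x$, condition (2) gives
$$L^\perp\subset N(S,x)=\operatorname{cone}\{\nabla g_i(x):i\in J\}\subset L^\perp .$$
Thus $k$ is finite. If $k\ge1$, then $|J|\ge k+1$, since $k$ vectors cannot positively span a $k$-dimensional space. Moreover, by the Hahn-Banach theorem, $S$ has no support point relative to $\bar x+L$ near $\bar x$. The Bishop-Phelps theorem yields $\bar x\in\operatorname{ri}S$.

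**Step 2:** Place the origin anywhere in $\operatorname{ri}S$. For $i\notin J$ we have $g_i(0)<0$, since a convex function which attains its maximum over $S$ in $\operatorname{ri}S$ is constant on $S$. Let $A_i\subset S^\circ$ be the polar in $L^*$ of $\{x\in L:g_i(x)\le0\}$. It is weak-star closed.

If $a\in A_i\cap\hat x$, then $a$ is a nonzero normal to this sublevel set at $x$. By Slater's condition,
$$g_i(x)=0\qquad\text{and}\qquad a=\frac{\nabla g_i(x)|_L}{\langle\nabla g_i(x),x\rangle}. \tag{4}$$
So $A_i$ is independent.

If $x\in S\setminus\operatorname{ri}S$, then $N(S,x)\ne L^\perp$, and (2) provides an active index $i\notin J$. Since $\langle\nabla g_i(x),x\rangle\ge-g_i(0)>0$, formula (4) defines an element of $A_i\cap\hat x$. Hence $\chi(S)\le p-|J|$.

**Step 3:** The converse rests on the following lemma, which turns one colour into one constraint.

**Lemma 3.1** *Let $0\in\operatorname{ri}S$ and let $A\subset S^\circ$ be weak-star closed and independent. There is a differentiable convex function $f$ on $L$ such that $f(0)<0$, $f\le0$ on $S$ and $S\cap\{f=0\}=K(A)$. Moreover, $\nabla f(x)=2a$ whenever $a\in A\cap\hat x$.*

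**Proof.** We work in $L$. Put
$$\psi(x)=\max_{a\in A\cup\{0\}}\langle a,x\rangle-1,\qquad h=d(\cdot,S)^2,\qquad U=\{\psi<0\}.$$
The function $\psi$ is convex and Lipschitz, and $S\subset U\cup K(A)$.

As in [3, Lemma 2.4], $\psi$ is differentiable at each $x\in K(A)$. Indeed, the maximum is attained there at a single point $a_x$. If $a_t$ is a maximizer at $x+tv$, $t>0$, then
$$\langle a_x,v\rangle\le\frac{\psi(x+tv)-\psi(x)}t\le\langle a_t,v\rangle .$$
As $t\to0$, every weak-star cluster point of $a_t$ is a maximizer at $x$. So the right side tends to $\langle a_x,v\rangle$.

Consider the increasing closed convex sets $Q_j=\{\psi+h/j\le0\}$, which contain $S$, and define
$$\Phi=\sum_{j\ge1}j^2\,d(\cdot,Q_j)^2,\qquad Q=\{\Phi\le1\}.$$
The function $\Phi$ is convex and lower semicontinuous. Each point of $U$ is interior to some $Q_j$. Hence the sum is locally finite on $U$, where $\Phi$ is continuous and differentiable by Lemma 2.1.

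Let $x\notin U\cup K(A)$. Then $\psi(x)\ge0$ and $h(x)>0$. If $\lambda$ is a common Lipschitz constant of the functions $\psi+h/j$ on the unit ball around $x$, then
$$d(x,Q_j)\ge\min\{1,\,h(x)/(\lambda j)\}.$$
So $\Phi(x)=+\infty$. Consequently $Q$ is closed and convex, and
$$S\subset Q_1\subset Q\subset U\cup K(A).$$

Let $x\in\operatorname{bd}Q$. If $x\in U$, then $\Phi(x)=1>\Phi(0)$, and $N(Q,x)=\mathbb R_+\nabla\Phi(x)$. If $x\in K(A)$, then $(\psi+h)(x)=0>(\psi+h)(0)$, and
$$N(Q,x)\subset N(Q_1,x)=\mathbb R_+a_x.$$
Thus $Q$ has a single supporting hyperplane at each boundary point. Its gauge $\gamma$ is therefore differentiable wherever it is positive, and $f=\gamma^2-1$ is differentiable everywhere.

The points of $S\setminus K(A)$ lie in $U\cap\{\Phi=0\}$, so they are interior to $Q$. For $x\in K(A)$, the inclusion $Q\subset\{\psi\le0\}$ shows that $a_x$ supports $Q$ at $x$. Hence $f(x)=0$ and $\nabla f(x)=2a_x$. □

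**Proof of Theorem 3.1 (continued).** Assume ii), and apply the lemma to sets $A_1,\dots,A_{\chi(S)}$ as in Definition 3.1. The resulting functions $f_i$ satisfy Slater's condition in $L$.

They define $S$ in $L$. Indeed, if $y\in L\setminus S$, then $ty\in S\setminus\operatorname{ri}S$ for some $t\in\,]0,1[$. For some $i$ we have $f_i(ty)=0>f_i(0)$, whence $f_i(y)>0$. This settles the case $k=0$.

If $k\ge1$, take a continuous linear projection $\pi$ onto $L$ and functionals $b_0,\dots,b_k$ which positively span $L^\perp$. The inequalities $f_i\circ\pi\le0$ and $b_j\le0$ define $S$. For $x^*\in N(S,x)$, Slater's condition in $L$ gives $x^*|_L=\sum\lambda_i\nabla f_i(x)$, with $\lambda_i\ge0$ and $i$ active. The difference $x^*-\sum\lambda_i\nabla f_i(x)\circ\pi$ belongs to $L^\perp=\operatorname{cone}\{b_j\}$. This proves (2). □

**Remark 3.1** Call a closed convex set with nonempty interior *smooth* if it has one supporting hyperplane at each boundary point. If $S$ has nonempty interior, then $\nu(S)$ is the least number of smooth sets with intersection $S$. One inequality comes from the sets $Q$ above, and the other from their squared gauges.

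The differentiable case of [4] is stated for a maximum of differentiable convex functions. We can now identify these maxima.

**Corollary 3.1** *Under (H), a continuous convex function $g:X\to\mathbb R$ is a maximum of $p$ differentiable convex functions if and only if $\chi(\operatorname{epi}g)\le p$.*

**Proof.** The space $X\times\mathbb R$ satisfies (H). A closed half-space containing $\operatorname{epi}g$ is the epigraph of an affine minorant of $g$. So a proper closed convex set containing $\operatorname{epi}g$ is the epigraph of a continuous convex function $f\le g$. It is smooth exactly when $f$ is differentiable. Apply Remark 3.1. □

## 4 Chromatic characterization of Guignard representations: Special cases

From now on $S\subset\mathbb R^n$, $n\ge2$, is a *convex body*, that is, a compact convex set with nonempty interior. The origin is interior to $S$, and $P=S^\circ$. The sets $\hat x$, $x\in\operatorname{bd}S$, are the proper exposed faces of $P$. We refer to [14] for the elementary properties of faces.

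Let $E$ be the closure of the set of exposed points of $P$. These exposed points are the suitably scaled normals at the smooth boundary points of $S$, so we call the elements of $E$ *limiting normals*. Two distinct points $a,b\in E$ are *adjacent* if they belong to a common $\hat x$, or equivalently if $[a,b]\subset\operatorname{bd}P$.

**Proposition 4.1** *$\nu(S)$ is the least $p$ for which $E$ has a $p$-colouring.*

**Proof.** A closed set which meets every $\hat x$, $x\in\operatorname{bd}S$, contains the exposed points of $P$, and hence contains $E$. Conversely, every such $\hat x$ contains an extreme point of $P$, which lies in $E$ by Straszewicz's theorem. Apply Theorem 3.1. □

For a polytope, $E$ is the finite set of facet normals. This gives the following result.

**Theorem 4.1 ($S$ is a polytope)** *For a polytope $S$ with nonempty interior, $\nu(S)$ is the least number of colours needed to colour the facets so that facets with a common point have different colours.*

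For $n=3$ this is the cyclic chromatic number of the graph of $P$. The theorem of Plummer and Toft [13] then reads $\Delta\le\nu(S)\le\Delta+9$, where $\Delta$ is the largest number of facets through a vertex.

**Theorem 4.2 ($n=3$ and the active gradients are linearly independent)** *Suppose that a differentiable convex system (1) in $\mathbb R^3$ has a nonempty bounded solution set $S$, and that the active gradients are linearly independent at every point of $S$. Then $S$ is defined by a system with the same properties and at most four inequalities.*

**Proof.** Linear independence implies Slater's condition, so we may assume that $g_i(0)<0$ for all $i$. Near a boundary point, the active functions are part of a $C^1$ coordinate system. Hence each set $S\cap\{g_i=0\}$ is a compact surface, possibly with boundary. Call its finitely many components *regions*.

The regions cover the topological sphere $\operatorname{bd}S$ and have connected, pairwise disjoint interiors. In the local coordinates one sees that two regions which meet share an arc belonging to no other region. Their intersection graph is therefore planar. By the four colour theorem [1], it has a $4$-colouring.

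For a region $R$ of $g_i$, let $A_R$ be the compact set of the vectors (4) with $x\in R$. It lies in the independent set $A_i$ of Step 2 above. The face of $S$ exposed by $a\in A_R$ is connected, meets $R$ and lies in $\{g_i=0\}$. So $K(A_R)=R$.

The union of the $A_R$ over the regions of one colour is thus closed and independent. Step 3 above gives a representation with one function for each colour. By Lemma 3.1, its active gradients at each point are positive multiples of the original ones. □

**Remark 4.1** A tetrahedron needs four inequalities. Moreover, Theorem 4.2 implies the four colour theorem. Indeed, every finite simple planar graph is a subgraph of a triangulation with at least four vertices. By Steinitz's theorem [16], the latter is the graph of a simplicial polytope $P\subset\mathbb R^3$. The facet inequalities of $P^\circ$ have linearly independent active gradients, and $\nu(P^\circ)$ is the chromatic number of the triangulation.

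## 5 Local characterization of the existence of a Guignard representation

A point of $E$ which is a limit of adjacent pairs must carry at least two colours. A limit of adjacent pairs of such points must carry four, and so on. We record this by an iteration similar to the oscillation indices of [9].

For a function $w$ on $E$, write $w(C)=\sum_{a\in C\cap E}w(a)$. Define
$$w_0=1,\qquad w_{j+1}(e)=\inf_{U}\ \sup_{x\in\operatorname{bd}S}w_j(U\cap\hat x),\qquad \omega(S)=\sup_{j}\ \sup_{x\in\operatorname{bd}S}w_j(\hat x),$$
where $U$ runs over the open neighbourhoods of $e$. The sequence $(w_j)$ is nondecreasing. The number $w_j(\hat x)$ depends only on an arbitrarily small neighbourhood of $\hat x$ in $P$. For a polytope, $\omega(S)$ is the largest number of facets through a vertex.

**Lemma 5.1** *We have $\omega(S)\le\nu(S)$. If $\omega(S)<+\infty$, then $(w_j)$ is eventually equal to an upper semicontinuous function $w$, and each $e\in E$ has an open neighbourhood $U_e$ such that*
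$$w(U_e\cap\hat x)\le w(e)\qquad\forall x\in\operatorname{bd}S. \tag{5}$$

**Proof.** In a $p$-colouring, let $c(e)$ be the number of colours of $e$. Then $c(\hat x)\le p$. Also $c(U\cap\hat x)\le c(e)$ when $U$ misses the classes not containing $e$. By induction $w_j\le c$, so $\omega(S)\le p$.

Suppose that $\omega(S)<+\infty$. We claim that $w_{j+1}(e)>w_j(e)$ implies $w_{j+1}(e)\ge j+2$. This is clear for $j=0$.

For $j\ge1$, choose $U$ attaining the infima which define the integers $w_j(e)$ and $w_{j+1}(e)$. Then $w_j\le w_j(e)$ on $U\cap E$, and for some $x$
$$w_j(U\cap\hat x)=w_{j+1}(e)>w_j(e)\ge w_{j-1}(U\cap\hat x).$$
So $E\cap U\cap\hat x$ has at least two points, and $w_j>w_{j-1}$ at one of them. The claim follows by induction.

Since $w_j\le\omega(S)$, the sequence is stationary. This gives (5), which implies upper semicontinuity. □

**Theorem 5.1** *Let $S\subset\mathbb R^n$ be a convex body. Suppose that $n\le3$ or that $S$ is strictly convex. Then the following assertions are equivalent:*

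- *i) $S$ has a Guignard representation.*
- *ii) $\omega(S)<+\infty$.*

*Moreover, $\nu(S)$ is then bounded by a number depending only on $n$ and $\omega(S)$.*

**Proof.** Lemma 5.1 gives i) ⟹ ii). Assume that $W=\omega(S)<+\infty$. In particular, each proper face of $P$ contains at most $W$ points of $E$. Put $\Sigma=\operatorname{bd}P$ and consider, for $\varepsilon>0$, the compact graph
$$G_\varepsilon=\{(a,b)\in E\times E:\ [a,b]\subset\Sigma,\ \|a-b\|\ge\varepsilon\}.$$
We shall prove the following statement:
$$\text{every }G_\varepsilon\text{ has a }q\text{-colouring, with }q\text{ depending only on }n\text{ and }W. \tag{6}$$

**Step 1: Statement (6) implies the theorem.** Put $\theta=2^{n+1}q$ and $\mu(F)=\sup_xw(F\cap\hat x)$. We show by induction on $m$ that every compact $F\subset E$ with $\mu(F)\le m$ has a $\theta^{m-1}$-colouring. The theorem follows with $F=E$ and $m=W$.

For $m=1$, the set $F$ is independent. Let $m\ge2$ and $T=\{e\in F:w(e)=m\}$. This set is closed, and its points have no neighbours in $F$.

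Let $K\subset F\setminus T$ be compact. By (5), each cube $D$ of a grid of small enough side $\varepsilon$ satisfies $\mu(K\cap D)\le m-1$. Colour each $K\cap D$ by induction. Within each of the $2^n$ families of disjoint cubes, unite the classes having the same number, and intersect these unions with the classes of a $q$-colouring of $G_\varepsilon$. Distinct cubes of one family are at distance at least $\varepsilon$, so the resulting sets are independent. Thus $K$ has a colouring with $2^nq\theta^{m-2}$ colours.

If $T=\emptyset$, we are done. Otherwise, by compactness, choose $r_0>r_1>\cdots$ tending to $0$, with $r_0>\operatorname{diam}F$, such that no point of $F$ with $d(\cdot,T)\ge r_j$ is adjacent to a point of $F$ with $d(\cdot,T)\le r_{j+1}$.

Colour the compact sets $\{e\in F:r_{j+1}\le d(e,T)\le r_j\}$ as above, using one palette for even $j$ and another for odd $j$. Add $T$ to every class. The classes are closed and independent, and there are $\theta^{m-1}$ of them.

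**Step 2: Proof of (6) when $n=2$ or $S$ is strictly convex.** A point of $\Sigma$ lies in at most two maximal proper faces of $P$ in the first case, and in a single $\hat x$ in the second. The degrees are therefore at most $2W$, and Lemma 2.2 applies.

In the rest of the proof $n=3$. The degrees may now be infinite, and we use the planarity of $\Sigma$ instead. "Face" means proper face of $P$. Recall that maximal faces are exposed, and that a face containing an inner point of a segment of $P$ contains the segment.

**Step 3: Splitting $G_\varepsilon$ into layers.** A *layer* is a finite union $G=G_1\cup\dots\cup G_N$ of compact subsets of $G_\varepsilon$ such that

- (a) for each $i$, some linear form $\ell_i$ satisfies $\ell_i(a)<0<\ell_i(b)$ for all $(a,b)\in G_i$;
- (b) no face contains pairs from two different sets $G_i$.

The two points of a pair $(a,b)\in G_\varepsilon$ are linearly independent. Hence the traces on $G_\varepsilon$ of the cubes of a fine grid of $\mathbb R^6$ satisfy (a).

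For the same reason, $\{x\in S:a,b\in\hat x\}$ is a segment $[x_1,x_2]$, possibly a point. Its inner points $x$ satisfy $\hat x\subset\hat x_1$. So $(a,b)$ lies in at most two maximal faces, and shares a face with at most $2W^2$ pairs.

Fix one of the $2^6$ families of disjoint cubes. Join two pairs in its union if they share a face and lie in different cubes. This is a compact graph of degree at most $2W^2$, and each class of a colouring of it is a layer. By Lemma 2.2, $G_\varepsilon$ is a union of at most
$$M=2^6(4^6\cdot2W^2+1)$$
layers. Put $c=3W^2$. We shall colour $E$ with $18c+8$ colours for the compact graph formed by one layer and its reversed pairs. Intersecting the classes over all layers then gives (6), with $q=(18c+8)^M$.

**Step 4: A planar model of a layer.** Fix a layer $G$. Define the following compact sets:

- $Z_i$ is the set of points where the segments of $G_i$ cross the closed curve $\Gamma_i=\Sigma\cap\ker\ell_i$;
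- $Z_i^+\subset\Gamma_i$ is the union of the segments $[z,z']\subset\Sigma$ with $z,z'\in Z_i$, the case $z=z'$ included;
- $B_i$ is the union of the faces $\hat x$ which contain a pair of $G_i$.

A face meeting such a segment $[z,z']$ contains $z$ or $z'$, and hence a pair of $G_i$. Therefore $Z_i^+\subset B_i$ and, by (b), $Z_i^+\cap B_j=\emptyset$ for $j\ne i$. Choose open neighbourhoods $O_i$ of $Z_i^+$ in $\Gamma_i$ which are pairwise disjoint and satisfy $O_i\cap B_j=\emptyset$ for $j\ne i$.

The finitely many components of $O_i$ which meet $Z_i$ will be called *gates*. For a gate $\alpha\subset O_i$, let $G^\alpha$ be the compact set of pairs of $G_i$ whose segments cross $\alpha$. Two pairs of $G$ in a common face belong to the same $G_i$, and their crossing points are joined in $Z_i^+$. So they have the same gate. Thus each maximal face $\sigma$ containing a pair of $G$ has a well-defined gate $\alpha\subset O_i$.

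This gate contains a point $z_\sigma\in\operatorname{ri}\sigma$. Indeed, $\ell_i$ takes both signs on $\sigma$, so it vanishes at some $y\in\operatorname{ri}\sigma$. It suffices to move a crossing point slightly towards $y$.

Let $V_\alpha$ be the compact set of endpoints of the pairs of $G^\alpha$. Let $V^{(r)}$ be the closed set of points lying in at least $r$ of the sets $V_\alpha$. A point of $V^{(2)}$ belongs to two maximal faces, so it lies in the relative interior of no maximal face.

Form a bipartite graph $\mathcal B$ by joining each $\sigma$ to those $a\in V^{(2)}$ which are endpoints of a pair of $G$ lying in $\sigma$. Each $\sigma$ has at most $W$ neighbours.

**Lemma 5.2** *Every finite subgraph of $\mathcal B$ is planar. It remains planar if, for each gate in a chosen set of gates, the faces having that gate are merged into one node.*

**Proof.** Draw the edge from $\sigma$ to $a$ as the segment $[z_\sigma,a]\subset\Sigma$. Apart from $a$, it lies in $\operatorname{ri}\sigma$. Distinct faces have disjoint relative interiors, and distinct relative boundary points of $\sigma$ lie on distinct rays from $z_\sigma$. So the drawing has no crossings.

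If the gate of $\sigma$ lies in $O_i$, the segment lies in $B_i$ and misses every other $O_j$. It meets $\Gamma_i$ only at $z_\sigma$, because $\ell_i(a)\ne0$. Hence a gate meets the drawing only at the nodes of its own faces. Add an arc of each chosen gate through these nodes, and contract it. □

**Step 5: Colouring a layer.** We treat the points according to their number of gates.

*At least three gates.* If three points belonged to the same three sets $V_\alpha$, Lemma 5.2 would give a planar $K_{3,3}$. So $V^{(3)}$ is finite. Two of its points which form a pair of $G$ have a common neighbour in $\mathcal B$. By Lemma 2.3, $V^{(3)}$ has a $(2c+1)$-colouring.

*Exactly two gates.* Let $K\subset V^{(2)}\setminus V^{(3)}$ be compact. It is the disjoint union of the compact sets $K_{\alpha\beta}=K\cap V_\alpha\cap V_\beta$, indexed by unordered pairs of gates. For fixed $\alpha$, define a graph $\mathcal H_\alpha$ on the other gates: distinct $\beta,\beta'$ are adjacent if a pair of $G^\alpha$ joins $K_{\alpha\beta}$ and $K_{\alpha\beta'}$.

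For each edge of $\mathcal H_\alpha$, choose such a pair and a maximal face containing it. For each chosen endpoint in $K_{\alpha\beta}$, also choose a neighbour in $\mathcal B$ with gate $\beta$. In the resulting finite subgraph of $\mathcal B$, merge the faces of each gate $\beta\ne\alpha$. Then contract each chosen point of $K_{\alpha\beta}$ into the node $\beta$.

By Lemma 5.2, we obtain a planar bipartite graph between the gates $\beta\ne\alpha$ and the chosen faces with gate $\alpha$. These faces have at most $W$ neighbours, and adjacent nodes of $\mathcal H_\alpha$ have a common neighbour. So Lemma 2.3 orients $\mathcal H_\alpha$ with out-degrees at most $c$.

A pair of $G$ joining two different sets $K_{\alpha\beta}$ belongs to their common gate. Hence these sets are the nodes of a graph with out-degrees at most $2c$, which has a $(4c+1)$-colouring.

The pairs inside one set $K_{\alpha\beta}$ belong to $G^\alpha\cup G^\beta$. They are separated by splitting $K_{\alpha\beta}$ into four closed parts, according to the signs of the two corresponding linear forms. So $K$ has a $4(4c+1)$-colouring.

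*At most one gate.* A compact subset of $V^{(1)}\setminus V^{(2)}$ is the disjoint union of its traces on the $V_\alpha$, and no pair joins two different traces. The signs of the $\ell_i$ give a $2$-colouring. A compact subset of $E\setminus V^{(1)}$ is independent.

Three applications of Lemma 2.2 colour $E$ with $(2c+1)+4(4c+1)+2+1=18c+8$ colours. This proves (6) and the theorem. □

We have not tried to optimize the bound. For semialgebraic bodies in $\mathbb R^3$, the count can be replaced by a single geometric condition.

**Corollary 5.1** *For a semialgebraic convex body $S\subset\mathbb R^3$, the following assertions are equivalent:*

1. *$S$ has a Guignard representation.*
2. *No limiting normal is a limit of limiting normals adjacent to it.*

**Proof.** 1. ⟹ 2.: If neighbours of $e$ converge to $e$, one class contains infinitely many of them. It then contains $e$, which contradicts its independence.

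2. ⟹ 1.: We use the standard properties of semialgebraic sets [5]. The compact sets $E\cap\hat x$ have no accumulation point, so they are finite. They form a semialgebraic family, so their cardinalities are bounded by some $r$.

Let $G$ be the semialgebraic set of adjacent pairs. The map $(a,b,t)\mapsto(1-t)a+tb$ from $G\times\,]0,1[$ to $\operatorname{bd}P$ has finite fibres, because a face containing the image contains $a$ and $b$. Hence $\dim G\le1$, and $\operatorname{cl}G\setminus G$ is finite. In particular, the set $Z=\{e:(e,e)\in\operatorname{cl}G\}$ is finite.

A point of $E\setminus Z$ has an independent neighbourhood. A point of $Z$ has a neighbourhood containing none of its neighbours and no other point of $Z$. By induction, $w_j=1$ outside $Z$ and $w_j\le r$ on $Z$. Thus $\omega(S)\le r^2$, and Theorem 5.1 applies. □

**Remark 5.1** The infinite polygon of [4, Example 6.1] has $\nu=3$. Up to scaling, its limiting normals are a path $u_1,u_2,\dots$ converging to $e_1$, together with the path $e_1,-e_2,-e_1,u_1$. The point $e_1$ needs two colours, and $-e_2$ needs a third. Alternating the first two colours along $-e_1,u_1,u_2,\dots$ completes a $3$-colouring. The cone of [4, Example 6.2] has infinitely many facets through its apex, so Theorem 3.1 gives $\nu=+\infty$.

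## 6 Counterexamples

The first example shows that finitely generated normal cones do not suffice, even for semialgebraic bodies in $\mathbb R^3$. The other two show that the restrictions on the dimension in Theorems 4.2 and 5.1 are sharp.

**Example 6.1 ($n=3$ and $S$ is semialgebraic)** Let $\xi(t)=(t,t^2-\frac13,t^3)$ and
$$S=\{x\in\mathbb R^3:\langle\xi(t),x\rangle\le1\ \ \forall t\in[-1,1]\}.$$
The curve is not planar and has mean zero, so $S$ is a convex body with polar $\operatorname{co}\xi([-1,1])$. A plane meets the curve at most three times. Hence each normal cone of $S$ has at most three generators.

The polynomials $(t-s)^2$ and $(1+t)(t-s)^2$ are nonnegative on $[-1,1]$ and are affine functions of $\xi(t)$. So every $\xi(s)$ is exposed, and it is adjacent to $\xi(-1)$ when $s>-1$. By Corollary 5.1, $\nu(S)=+\infty$.

**Example 6.2 ($n\ge4$ and $S$ is a simple polytope)** Let $P\subset\mathbb R^n$ be a cyclic polytope with $p>n$ vertices and the origin in its interior. It is simplicial, and any two vertices span an edge [16]. The $p$ facet inequalities of $S=P^\circ$ have linearly independent active gradients, yet $\nu(S)=p$ by Theorem 4.1. So no constant can replace four in Theorem 4.2 when $n\ge4$.

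**Example 6.3 ($n\ge4$ and $\omega(S)$ is finite)** Call two points of a set $Y\subset\mathbb R^{n-1}$ *linked* if they lie on the boundary of a closed ball containing no other point of $Y$.

We use the standard fact that any two points of the curve $\zeta(t)=(t,t^2,t^3,0,\dots,0)$ are linked. To check it, let $s\ne s'$, $u=s+s'$ and $v=ss'$. The polynomial
$$(t-s)^2(t-s')^2\big((t+u)^2+1+2(u^2-v)\big)$$
is positive except at $s$ and $s'$. It equals $t^6+t^4$ plus a polynomial of degree at most three. So it is $\|\zeta(t)\|^2$ plus an affine function of $\zeta(t)$, which gives the ball.

For each $j\ge2$, take $j$ points of the curve together with their $\binom j2$ balls. Translate these configurations far along the coordinate half-axes, taken in turn. We can arrange that they are pairwise disjoint, that they tend to infinity, and that every open half-space contains one of them. Let $Y$ be the set of all the translated points.

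These properties survive sufficiently small displacements of the points, since each ball can be moved by a similarity close to the identity. Map $Y$ into the unit sphere of $\mathbb R^n$ by inverse stereographic projection from a pole $e$. Displacing the points one at a time, we may assume that any $n+1$ of their images are affinely independent.

Let $E$ be the compact set formed by these images and $e$. Translate it so that the origin is interior to $P=\operatorname{co}E$, and put $S=P^\circ$.

**Proposition 6.1** *This convex body satisfies $\omega(S)\le n$, and each of its normal cones is generated by linearly independent vectors. It has no Guignard representation.*

**Proof.** All points of $E$ lie on a sphere, so they are exposed and $E$ is the set of limiting normals of $S$.

A hyperplane through $e$ and another point of $E$ corresponds to a hyperplane of $\mathbb R^{n-1}$, which has points of $Y$ on both sides. Hence $e$ has no neighbour. Every proper face other than $\{e\}$ is the convex hull of at most $n$ affinely independent points of $E\setminus\{e\}$. This proves the assertion on normal cones.

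The points of $E\setminus\{e\}$ are isolated. By induction, $w_j=1$ at these points and $w_j(e)\le n$. Thus $\omega(S)\le n$.

Closed balls correspond to spherical caps missing $e$, so linked points of $Y$ have adjacent images. Therefore $E$ contains $j$ pairwise adjacent points for every $j$. Proposition 4.1 gives $\nu(S)=+\infty$. □
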